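\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ci{\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\dra{\dashrightarrow}
\def\dla{\dashleftarrow}

\begin{document}

\title[]{Unified Chain Graphs without Restrictions: Markov Properties, Faithfulness and Markov Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Unified chain graphs use solid arrows for effects that spread by interference and dashed arrows for effects that do not. Pe\~na proved that their global, block-recursive, local and pairwise Markov properties are equivalent under two assumptions: The distribution is Gaussian, and no node sends arrows of both types into the same chain component. We remove both assumptions. For every chain graph with solid and dashed arrows, we give block-recursive, local and pairwise properties that are equivalent to the global one for all graphoids. We also parameterize the Gaussian models and prove that almost all their members are faithful. We then characterize Markov equivalence, which was open even for the restricted class, and show that lifting the restriction increases the number of independence models over $n$ nodes from $(\sqrt6+o(1))^{n^2/2}$ to $(3+o(1))^{n^2/2}$. Finally, we determine what equal error variances generically identify, which settles a conjecture of Pe\~na.
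\end{abstract}

\maketitle

\section{Motivation}\label{sec:motivation}

When a disease is contagious, treating one person can change the outcome of another. Chain graphs under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation \citep{Frydenberg1990,Lauritzen1996} can describe such interference, since the effect of a parent travels along the undirected edges. Under the Andersson-Madigan-Perlman (AMP) interpretation \citep{AMP2001}, the effect stays with the child. \citet{Pena2020} combined the two behaviors in unified chain graphs (UCGs), where solid arrows act as in LWF graphs and dashed arrows act as in AMP graphs. Figure \ref{fig:models} (a) shows his example. A vaccine $V_i$ acts on the severity of the disease $D_i$ and thereby protects the other person too, whereas a gene $G_i$ only protects its carrier.

\begin{figure}[t]
\begin{center}
\begin{tabular}{|c|c|}
\hline
\begin{tikzpicture}[inner sep=1mm]
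\node at (0,0) (V1) {$V_1$};
\node at (1,0) (G1) {$G_1$};
\node at (0.5,-1.2) (D1) {$D_1$};
\node at (2,0) (V2) {$V_2$};
\node at (3,0) (G2) {$G_2$};
\node at (2.5,-1.2) (D2) {$D_2$};
\path[->] (V1) edge (D1) (V2) edge (D2);
\path[->,dashed] (G1) edge (D1) (G2) edge (D2);
\path[-] (D1) edge (D2);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (V1) {$V_1$};
\node at (1.5,0) (T) {$T$};
\node at (3,0) (V3) {$V_3$};
\node at (0,-1.2) (D1) {$D_1$};
\node at (1.5,-1.2) (D2) {$D_2$};
\node at (3,-1.2) (D3) {$D_3$};
\path[->] (V1) edge (D1) (V3) edge (D3) (T) edge (D1);
\path[->,dashed] (T) edge (D3);
\path[-] (D1) edge (D2) (D2) edge (D3);
\end{tikzpicture}
\\
(a) & (b)\\
\hline
\end{tabular}
\end{center}
\caption{(a) An UCG. (b) A chain graph that is not Markov equivalent to any UCG.}\label{fig:models}
\end{figure}

The central result about UCGs says that a set of zero restrictions and the global, block-recursive, local and pairwise Markov properties are all equivalent \citep[Theorem 3 and Corollary 8]{Pena2020}. It has two limitations. First, it covers only Gaussian distributions, although outcomes such as infection are often discrete. Second, an UCG may not contain a node with both a solid and a dashed arrow into the same chain component. This excludes Figure \ref{fig:models} (b), where a treatment $T$ shared by a household lowers the viral load of one member but merely relieves the symptoms of another.

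In this paper, we remove both limitations. Our main result is that one pairwise rule generates the global Markov property of any chain graph with solid and dashed arrows. This holds for every graphoid and, thus, for every distribution with a positive density. The rule says that two non-adjacent nodes $i$ and $j$, with $j$ a non-descendant of $i$, are independent given the other non-descendants of $i$, \emph{except the dashed children of $j$ in the component of $i$}. We also prove that the global property cannot be strengthened, which was not known for UCGs. With these tools, we solve two problems left open by \citet{Pena2020}, namely Markov equivalence and identifiability under equal error variances.

Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:models} defines the Gaussian models. Sections \ref{sec:global} and \ref{sec:local} treat the Markov properties. Section \ref{sec:equivalence} deals with Markov equivalence, and Section \ref{sec:identifiability} with identifiability. Section \ref{sec:discussion} discusses related work. The proofs are in Appendix A, and a covariance formula that they use is in Appendix B.

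\section{Preliminaries}\label{sec:preliminaries}

All graphs have a finite node set $V$, and we identify nodes with random variables. Two distinct nodes are joined by at most one edge, which is a line ($-$), a solid arrow ($\ra$) or a dashed arrow ($\dra$). A route is a sequence of one or more nodes in which consecutive nodes are adjacent. It is a path if no node is repeated, and it is undirected if it only uses lines. An arrow on a route is forward if the route traverses it from tail to head, and backward otherwise. A route without backward arrows is descending. A \emph{chain graph} (CG) is a graph in which no descending route that contains an arrow returns to its first node. Its chain components, or components for short, are the connected components of the graph formed by its lines. They have a topological order, in which all the arrows point to later components. We write $G_W$ for the subgraph of $G$ induced by $W$.

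For $X \subseteq V$, the fathers $Fa(X)$, the mothers $Mo(X)$ and the neighbors $Ne(X)$ are the nodes $j$ such that, respectively, $j \ra i$, $j \dra i$ and $j - i$ for some $i \in X$. The parents are $Pa(X)=Fa(X) \cup Mo(X)$. An \emph{UCG} is a CG with $Fa(K) \cap Mo(K)=\emptyset$ for every component $K$. LWF CGs have no dashed arrows, and AMP CGs have no solid ones.

Let $An(X)$ be the set of nodes with a descending route to $X$, so $X \subseteq An(X)$. For a component $K$, let $Nd(K)$ be the set of nodes that cannot be reached from $K$ by a descending route containing an arrow, and let $P_K=Nd(K) \setminus K$. Note that $K \subseteq Nd(K)$, that $Pa(K) \subseteq P_K$, and that $Nd(K)$ and $P_K$ are both closed under $An$. A node $j \in Nd(K)$ splits $K \setminus \{j\}$ into three parts, according to whether the edge is solid, dashed or missing:
\begin{align*}
S_K(j)&=\{i \in K : j \ra i \text{ or } j - i\},\\
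D_K(j)&=\{i \in K : j \dra i\},\\
M_K(j)&=K \setminus (\{j\} \cup S_K(j) \cup D_K(j)).
\end{align*}
The regressors of $i \in K$ are $Re(i)=Fa(K) \cup Mo(i)$, and $Re(X)=\bigcup_{i \in X} Re(i)$.

For disjoint sets, $X \ci_p Y | Z$ denotes conditional independence in a distribution $p$. It holds trivially if $X$ or $Y$ is empty. This relation is symmetric in $X$ and $Y$. Moreover, $X \ci_p Y \cup W | Z$ implies $X \ci_p W | Z$ (decomposition) and $X \ci_p Y | Z \cup W$ (weak union), and it follows from these two statements together (contraction). We call $p$ a \emph{graphoid} if $X \ci_p Y \cup W | Z$ also follows from $X \ci_p Y | Z \cup W$ and $X \ci_p W | Z \cup Y$ (intersection). A graphoid is compositional if the same conclusion follows from $X \ci_p Y | Z$ and $X \ci_p W | Z$ (composition). Any distribution with a positive density with respect to a product measure is a graphoid \citep[Section 3.1]{Lauritzen1996}, but it need not be compositional. Gaussian distributions are taken to have zero mean and a positive definite covariance matrix $\Sigma$. We write $\Sigma_{i,j|Z}$ for the covariance of $i$ and $j$ given $Z$.

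\section{Unrestricted Unified Chain Graphs}\label{sec:models}

Let $G$ be any CG. Its parameter space $\Theta_G$ consists of the triples $\theta=(B,\Gamma,\Omega)$ of $V \times V$ matrices such that
\begin{itemize}
\item $B_{i,j}=0$ unless $j \dra i$,
\item $\Gamma_{i,j}=0$ unless $j \ra i$, and
\item $\Omega$ is symmetric positive definite, with $\Omega_{i,j}=0$ for $i \neq j$ unless $i - j$.
\end{itemize}
This is an open convex set with one coordinate per node and one per edge. Let $\Lambda=\Omega^{-1}$, and let $p_\theta$ be the distribution defined by
\begin{equation}\label{eq:sem}
V=\beta V+\epsilon, \qquad \beta=B+\Lambda\Gamma, \qquad \epsilon \sim \mathcal{N}(0,\Lambda).
\end{equation}
With respect to a topological order, $\Lambda$ is block diagonal and $\beta$ is strictly block triangular. Hence, $p_\theta$ is well defined. We say that $G$ generates $p_\theta$. The effect of a dashed arrow is added to its child alone, whereas the effect of a solid arrow is spread over the component by $\Lambda$.

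If $G$ is an UCG, then each column $\beta_{K,j}$ receives only one of the two terms. For a mother $j$, the vector $\beta_{K,j}$ vanishes outside the children of $j$. For a father $j$, the vector $\Omega_{K,K}\beta_{K,j}$ does. These and the zeros in $\Omega$ are exactly the zero restrictions of \citet{Pena2020}. His Lemma 2 justifies the requirement $Fa(K) \cap Mo(K)=\emptyset$ by showing that the model collapses if both restrictions are imposed on the same column. Equation \ref{eq:sem} avoids the collapse by taking the sum of the two linear spaces rather than their intersection. As we show in Appendix A, the sum is again described by zero restrictions:
\begin{equation}\label{eq:zero}
\beta_{M,j}-\Lambda_{M,S}(\Lambda_{S,S})^{-1}\beta_{S,j}=0, \quad \text{where } S=S_K(j) \text{ and } M=M_K(j).
\end{equation}
The left-hand side is the coefficient of $j$ in the regression of $M$ on $S \cup Pa(K)$.

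\section{Global Markov Property}\label{sec:global}

We apply the separation criterion of \citet{Pena2020}, unchanged, to all CGs. The following terms refer to occurrences of nodes on a route. An interior occurrence is a \emph{collider node} if one of its two edges is a dashed arrow into it, and the other is a line or an arrow into it. The sections of a route are its maximal undirected subroutes, which may be single nodes. A \emph{collider section} is a section flanked on both sides by solid arrows into it. A route is \emph{$Z$-open} if every collider node is in $Z$, every collider section meets $Z$, and every occurrence that is neither a collider node nor part of a collider section is outside $Z$.

For disjoint $X$, $Y$ and $Z$, we write $X \ci_G Y | Z$ if no $Z$-open route joins $X$ and $Y$. A distribution $p$ has the \emph{global Markov property} if $X \ci_G Y | Z$ always implies $X \ci_p Y | Z$. It is \emph{faithful} to $G$ if the converse holds too.

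Our first theorem extends Theorem 3 of \citet{Pena2020} from UCGs to all CGs.

\begin{theorem}\label{the:gauss}
Let $G$ be a CG. A Gaussian distribution $p$ has the global Markov property with respect to $G$ if and only if $p=p_\theta$ for some $\theta \in \Theta_G$. In that case, $\theta$ is unique.
\end{theorem}

The next theorem shows that the criterion misses no independence that holds throughout the model. It was known for AMP CGs \citep{Levitz2001} and LWF CGs \citep{Pena2011}.

\begin{theorem}\label{the:faithful}
For every CG $G$ and Lebesgue almost every $\theta \in \Theta_G$, the distribution $p_\theta$ is faithful to $G$.
\end{theorem}

\section{Block-Recursive, Pairwise and Local Markov Properties}\label{sec:local}

We now drop the Gaussian assumption. Each condition below is required for every component $K$ of a CG $G$. The \emph{block-recursive Markov property} consists of
\begin{itemize}
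\item[(B1)] $K \ci_p P_K \setminus Pa(K) \,|\, Pa(K)$, and
\item[(B2)] $j \ci_p M_K(j) \,|\, S_K(j) \cup (Pa(K) \setminus \{j\})$ for all $j \in K \cup Pa(K)$.
\end{itemize}
The \emph{pairwise Markov property} is
\begin{itemize}
\item[(P)] $i \ci_p j \,|\, Nd(K) \setminus (\{i,j\} \cup D_K(j))$ for all $j \in Nd(K)$ and $i \in M_K(j)$.
\end{itemize}
The \emph{local Markov property} is
\begin{itemize}
\item[(L)] $j \ci_p M_K(j) \,|\, S_K(j) \cup (P_K \setminus \{j\})$ for all $j \in Nd(K)$.
\end{itemize}
The following is our main result.

\begin{theorem}\label{the:markov}
For every CG and every graphoid, the global, block-recursive, pairwise and local Markov properties are equivalent.
\end{theorem}

Intersection cannot be omitted. For instance, three copies of one coin toss satisfy P for the graph without edges, but they are not independent.

For LWF CGs, P is the pairwise property of \citet{Frydenberg1990}. For AMP CGs, the pairwise property of \citet{AMP2001} needs composition. \citet[Theorem 8]{Pena2016} avoids composition by imposing, for a pair $i \in K$ and $j \in P_K$, one statement for every subset of $M_K(j) \setminus \{i\}$. Theorem \ref{the:markov} shows that the largest subset suffices.

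For UCGs, \citet{Pena2020} defines the three properties differently. Let $Bd(i)=Pa(i) \cup Ne(i) \cup Mo(Ne(i))$, and consider the following statements for $i \in K$ and $j \neq i$ not adjacent to $i$:
\begin{itemize}
\item[(O1)] $i \ci_p P_K \setminus Re(i) \,|\, Re(i)$,
\item[(O2)] $i \ci_p P_K \setminus (Fa(i) \cup Mo(K)) \,|\, (K \setminus \{i\}) \cup Fa(i) \cup Mo(K)$,
\item[(O3)] $i \ci_p j \,|\, (K \setminus \{i,j\}) \cup Pa(K)$ if $j \in K$,
\item[(O4)] $i \ci_p Nd(K) \setminus (\{i\} \cup Bd(i)) \,|\, Bd(i)$,
\item[(O5)] $i \ci_p j \,|\, P_K \setminus \{j\}$ if $j \in P_K \setminus Fa(K)$,
\item[(O6)] $i \ci_p j \,|\, Nd(K) \setminus \{i,j\}$ if $j \in Nd(K) \setminus Mo(K)$.
\end{itemize}
The original block-recursive property is O1--O3, the original local property is O1 and O4, and the original pairwise property is O5 and O6. These do not need the Gaussian assumption either, but they do need composition.

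\begin{corollary}\label{cor:original}
For every UCG and every compositional graphoid, each of the three original properties is equivalent to the global one. For each of them, this fails for some UCG and some positive binary distribution.
\end{corollary}

\section{Markov Equivalence}\label{sec:equivalence}

Two CGs over $V$ are Markov equivalent if the same distributions have the global Markov property with respect to both. For LWF CGs, this means having the same adjacencies and complexes \citep{Frydenberg1990}. For AMP CGs, it means having the same adjacencies and triplexes \citep{AMP2001}. Here, a complex is a chordless path whose interior is a collider section, and a triplex is a chordless path whose interior is a single collider node.

Merging these two conditions does not work, even for UCGs. Let $G_1$ have the edges $a - b$, $b \ra c$, $c - d$ and $a \dra c$. Let $G_2$ have the edges $a \dra b$, $c \dra b$, $d \dra c$ and $a \dra c$. They have the same adjacencies, no complex, and the single triplex $a,c,d$. However, $a$ and $d$ are separated by the empty set only in $G_2$.

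The right invariant comes from the routes without colliders. Call a route a \emph{trek} if it is $\emptyset$-open. A trek $v_0,\ldots,v_m$ with $m \geq 1$ is \emph{irreducible} if it is a path and each of its chords, i.e.\ each edge between non-consecutive nodes, is a dashed arrow $v_s \dra v_t$ such that
\[
s<t<m \text{ and } v_t - v_{t+1}, \qquad \text{or} \qquad 0<t<s \text{ and } v_{t-1} - v_t.
\]
In words, taking any chord as a shortcut would create a collider node. For instance, $a,b,c,d$ is an irreducible trek in $G_1$ but not in $G_2$. We compare treks in different graphs as sequences of nodes.

\begin{theorem}\label{the:equivalence}
For two CGs $G$ and $H$ over $V$, the following are equivalent:
\begin{itemize}
\item[(i)] They are Markov equivalent.
\item[(ii)] They have the same separations.
\item[(iii)] They have the same adjacencies, and each pair of non-adjacent nodes is separated in both graphs by some common set.
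\item[(iv)] They have the same irreducible treks.
\end{itemize}
\end{theorem}

In LWF and AMP CGs, the irreducible treks are the chordless paths that contain no complex and no triplex, respectively. So, (iv) specializes to the two classical criteria. There may be exponentially many irreducible treks, but there is no need to list them.

\begin{corollary}\label{cor:test}
Every separation of $G$ holds in $H$ if and only if the at most $|V|^2$ statements P for $G$ are separations in $H$. Hence, inclusion and Markov equivalence of CGs can be decided in polynomial time.
\end{corollary}

We can now justify the caption of Figure \ref{fig:models} (b). In any equivalent CG, the chordless path $V_1,D_1,D_2,D_3,V_3$ is not a trek but its proper subpaths are, which forces $D_1 - D_2 - D_3$. Since $T,D_3,D_2$ is not a trek, we have $T \dra D_3$. Then, $T$ is a parent of $D_1$ and, since $T,D_1,D_2$ is a trek, $T \ra D_1$. Thus, the CG is not an UCG. In fact, UCGs represent a vanishing fraction of the models.

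\begin{theorem}\label{the:count}
The number of Markov equivalence classes over $n$ labeled nodes is $(c+o(1))^{n^2/2}$, where $c=2$ for LWF CGs and for AMP CGs, $c=\sqrt6$ for UCGs, and $c=3$ for all CGs.
\end{theorem}

\section{Identifiability of Unified Chain Graphs}\label{sec:identifiability}

We say that Equation \ref{eq:sem} has equal error variances if the diagonal of $\Lambda$ is constant. Following the result of \citet{PetersBuhlmann2014} for directed acyclic graphs, \citet[Theorem 12]{Pena2020} states that this assumption identifies LWF and AMP CGs with randomly chosen parameters, and he conjectures the same for UCGs.

Fix $\lambda>0$. For $\theta \in \Theta_G$, let $q_\theta$ be obtained from $p_\theta$ by multiplying each variable $i$ by $\lambda/\sqrt{\Lambda_{i,i}}$. Rescaling preserves the zeros of $B$, $\Gamma$ and $\Omega$. So, the distributions $q_\theta$ are precisely those that $G$ generates with all the error variances equal to $\lambda^2$.

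\begin{theorem}\label{the:ident}
Let $G$ be a CG. For almost every $\theta \in \Theta_G$, the CGs with the fewest edges among those that generate $q_\theta$ with equal error variances are exactly the CGs $H$ that are Markov equivalent to $G$ and differ from $G$ at most in which arrows are solid and which are dashed. If $G$ and $H$ are UCGs, this means that they differ at most in the types of arrows from a node $j$ to a component all of whose nodes are children of $j$.
\end{theorem}

Thus, all the lines and all the directions are identified. For UCGs, so are all the arrow types that have any bearing on the model. This is the conjecture, up to an ambiguity that cannot be removed.

Note that ``almost every'' cannot be replaced by faithfulness, which is the working assumption in the proof of \citet[Theorem 12]{Pena2020}. For $0<t<1$, let $a$ and $b$ be uncorrelated with unit variances, and let $c$ have variance $1+t^2$ and covariance $t$ with each of them. This Gaussian distribution is faithful to the AMP CGs $a \dra c - b$ and $a - c \dla b$, and both generate it with unit error variances.

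\section{Discussion}\label{sec:discussion}

We have shown that the Markov theory of UCGs needs neither Gaussianity nor the distinction between fathers and mothers, and we have added faithfulness and a characterization of Markov equivalence to it. The graphs, the separation criterion and the causal reading of the two arrows are due to \citet{Pena2020}.

Other unifications go in different directions. The graphs of \citet{LauritzenSadeghi2018} include LWF and AMP CGs, but they have one type of arrow and two types of lines. The equivalence of their pairwise and global properties is proved for compositional graphoids and for a subclass that leaves out AMP CGs. \citet{MeekSadeghi2026} characterize equivalence for separable graphs with directed, undirected and bidirected edges, under a criterion that extends the LWF one but not the AMP one. \citet{SonntagPena2015} study when a CG under one interpretation has an equivalent CG under another. The irreducible treks with chords play a role similar to that of discriminating paths in ancestral graphs \citep{Ali2009}.

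Two limits of our results are worth mentioning. First, Theorem \ref{the:gauss} does not survive multiple edges. The graph with $j \ra c$, $j \dra c$ and $c - i$ has no separations, yet Equation \ref{eq:sem} cannot make $i$ and $j$ dependent while $c$ is independent of both. Second, Theorem \ref{the:markov} defines discrete models but does not parameterize them. That problem remains open, as does the addition of bidirected edges for confounding.

\section*{Appendix A: Proofs}

We begin with three graphical lemmas. We then prove Theorem \ref{the:markov}, on which the other results rely.

\begin{lemma}\label{lem:routes}
The following hold in every CG.
\begin{itemize}
\item[(a)] Split a route at an occurrence that is the tail of one of its arrows. The route is $Z$-open if and only if both parts are. In that case, the occurrence is outside $Z$.
\item[(b)] A $Z$-open route between $i$ and $j$ lies in $An(Z \cup \{i,j\})$.
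\item[(c)] A route is a trek if and only if no forward arrow comes before a backward arrow, and no occurrence has both a dashed arrowhead and a line.
\end{itemize}
\end{lemma}

\begin{proof}
An occurrence with a tail is not a collider node, and its section is not a collider section. So, splitting there changes the status of no occurrence, which proves (a).

Next, a section with arrowheads at both ends is a collider section or contains a collider node. Such a section exists if and only if some forward arrow comes before a backward one. Every collider section is of this kind, and so is the section of every collider node with two arrowheads. This proves (c).

For (b), suppose that the route visits components outside $An(Z \cup \{i,j\})$, and take a section in the topologically last of them. It contains no endpoint of the route, and an arrow leaving it would lead to a later such component. So, it has arrowheads at both ends and must meet $Z$, which is a contradiction.
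\end{proof}

\begin{lemma}\label{lem:separator}
Let $K$ be a component, $i \in K$ and $Z \subseteq Nd(K) \setminus \{i\}$. Let $C$ be the set of nodes reached from $i$ by undirected routes that avoid $Z$. If $Z$ contains $Mo(i)$, $Fa(C)$ and $Mo(Ne(C) \cap Z)$, then $i \ci_G Nd(K) \setminus (C \cup Z) \,|\, Z$.
\end{lemma}

\begin{proof}
Consider a $Z$-open route from $i$ to $Nd(K) \setminus (C \cup Z)$. Its first section $i - \cdots - v$ is not a collider section, and only its last occurrence can be a collider node. So, the section lies in $C$, except for its last occurrence if that is a collider node. In particular, the route does not end there. It stays in $Nd(K)$ by Lemma \ref{lem:routes}(b), so its next edge is an arrow from some $u$ into $v$. If the arrow is solid, then $u \in Fa(C)$. If it is dashed and the section has no line, then $u \in Mo(i)$. Otherwise, $v$ is a collider node and $u \in Mo(Ne(C) \cap Z)$. In all cases $u \in Z$, which contradicts Lemma \ref{lem:routes}(a).
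\end{proof}

Call $W \subseteq V$ \emph{closed} if $Re(W) \subseteq W$. Enlarging the two sides of a separation is a standard device, which is also used in Appendix A of \citet{Pena2020}. We need the following version.

\begin{lemma}\label{lem:extension}
If $X \ci_G Y | Z$, then $X' \ci_G Y' | Z$ for some $X' \supseteq X$ and $Y' \supseteq Y$ such that $X' \cup Y' \cup Z$ is closed.
\end{lemma}

\begin{proof}
Let $W=X \cup Y \cup Z$, $w \in W$ and $v \in Re(w) \setminus W$. It suffices to show that $v$ can be added to $X$ or to $Y$. If not, there are $Z$-open routes $\rho$ from $X$ to $v$ and $\sigma$ from $v$ to $Y$. Let $\tau$ be a route of the form $v \dra w$ or $v \ra c - \cdots - w$, where possibly $c=w$.

If $\tau$ avoids $Z$, then it is $Z$-open and $w \in X \cup Y$. By Lemma \ref{lem:routes}(a), joining $\tau$ to $\rho$ or to $\sigma$ gives a $Z$-open route between $X$ and $Y$. If $\tau$ meets $Z$, follow it to its first node in $Z$ and return to $v$ the same way. This is a $Z$-open route with tails at both ends. Inserting it between $\rho$ and $\sigma$ again gives a $Z$-open route between $X$ and $Y$. Both cases are contradictions.
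\end{proof}

\begin{proof}[Proof of Theorem \ref{the:markov}]
\emph{Global implies block-recursive.} For B1, apply Lemma \ref{lem:separator} to each $i \in K$ with $Z=Pa(K)$. For B2, apply it to each $i \in M_K(j)$ with $Z=S_K(j) \cup (Pa(K) \setminus \{j\})$. Indeed, $C$ avoids $S_K(j)$, so $j \notin C \cup Fa(C)$. Moreover, $j$ is not a mother of $i$ or of any node in $Z \cap K=S_K(j)$.

\emph{Block-recursive implies local.} If $j \in P_K \setminus Pa(K)$, then L follows from B1 by weak union. If $j \in K \cup Pa(K)$, then B1 gives $M_K(j) \ci_p P_K \setminus Pa(K) \,|\, S_K(j) \cup \{j\} \cup Pa(K)$. Contraction with B2, followed by weak union, gives L.

\emph{Local and pairwise are equivalent.} The conditioning set in P is that in L together with $M_K(j) \setminus \{i\}$. So, for each $K$ and $j$, L gives P by weak union, and P gives L by repeated intersection.

\emph{Local and pairwise imply global.} We first record two consequences of L and P. The statements P with $j \in K$ are the undirected pairwise property of $G_K$, conditionally on $P_K$. For undirected graphs, the pairwise property implies the global one under the graphoid rules \citep[Theorem 3.7]{Lauritzen1996}. Hence, for disjoint $A,A',N \subseteq K$,
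\begin{equation}\label{eq:undirected}
A \ci_p A' \,|\, N \cup P_K \quad \text{if every path in $G_K$ from $A$ to $A'$ meets $N$.}
\end{equation}
Moreover, for $A \subseteq K$,
\begin{equation}\label{eq:regressors}
A \ci_p P_K \setminus Q \,|\, Q \quad \text{if } Re(A) \subseteq Q \subseteq P_K.
\end{equation}
To see this, let $A \neq \emptyset$ and $j \in P_K \setminus Q$. Then, $S_K(j)=\emptyset$ and $A \subseteq M_K(j)$. So, L gives $A \ci_p j \,|\, P_K \setminus \{j\}$, and repeated intersection gives Equation \ref{eq:regressors}.

Now, let $X \ci_G Y | Z$. By Lemma \ref{lem:extension} and decomposition, it suffices to prove $X \ci_p Y | Z$ when $W=X \cup Y \cup Z$ is closed. We use induction on $|W|$, the case $W=\emptyset$ being trivial. Let $K$ be the topologically last component that meets $W$. Let $U=W \setminus K$, and let $X_U$, $Y_U$ and $Z_U$ be the parts of $X$, $Y$ and $Z$ in $U$. The set $U$ is closed and contained in $P_K$. A $Z_U$-open route between $X_U$ and $Y_U$ would avoid $K$ by Lemma \ref{lem:routes}(b) and, thus, would be $Z$-open. So, the induction hypothesis gives
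\begin{equation}\label{eq:hypothesis}
X_U \ci_p Y_U \,|\, Z_U.
\end{equation}

The set $Fa(K)$ cannot contain both some $x \in X$ and some $y \in Y$. Suppose that it does. If $K$ meets $Z$, then there is a $Z$-open route $x \ra c - \cdots - c' \la y$. If not, then $K$ contains a node of $Y$ or of $X$, and a $Z$-open route reaches it from $x$ or from $y$, respectively. By symmetry, we may therefore assume that $Fa(K) \cap Y=\emptyset$. Define
\[
Z_1=\{z \in Z \cap K : Mo(z) \cap Y \neq \emptyset\}, \quad Z_0=(Z \cap K) \setminus Z_1, \quad Y_1=(Y \cap K) \cup Z_1.
\]
No node in $(X \cap K) \cup Z_0$ has a regressor in $Y$. As $W$ is closed, their regressors lie in $X_U \cup Z_U$. Equation \ref{eq:regressors} then gives $(X \cap K) \cup Z_0 \ci_p Y_U \,|\, X_U \cup Z_U$. By contraction with Equation \ref{eq:hypothesis} and weak union,
\begin{equation}\label{eq:first}
X \ci_p Y_U \,|\, Z_U \cup Z_0.
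\end{equation}
Let $T=Y_U \cup Z_U \cup Z_0$. We show below that
\begin{equation}\label{eq:second}
X \ci_p Y_1 \,|\, T.
\end{equation}
Contraction of Equations \ref{eq:first} and \ref{eq:second} gives $X \ci_p Y \cup Z_1 \,|\, Z_U \cup Z_0$, and weak union completes the induction.

To prove Equation \ref{eq:second}, let $C$ be the set of nodes reached from $Y_1$ by undirected routes that avoid $Z_0$, and let $N=Ne(C) \setminus C \subseteq Z_0$. We claim that
\begin{equation}\label{eq:avoid}
X \cap C=\emptyset, \qquad X \cap Fa(C)=\emptyset, \qquad X \cap Mo(Y_1 \cup N)=\emptyset.
\end{equation}
For each $v \in C \cup N$, choose an undirected path from some $y_1 \in Y_1$ to $v$ whose interior avoids $Y_1 \cup Z_0$, and hence $Z$. Choose the one-node path if $v \in Y_1$. If $y_1 \in Z_1$, put an arrow $y \dra y_1$ with $y \in Y$ in front of the path. Call the result $\rho_v$. If $v \in X \cap C$, then $\rho_v$ is $Z$-open. If $v \in C$ and $x \ra v$ with $x \in X$, then $\rho_v$ followed by $v \la x$ is $Z$-open: Its section in $K$ is not a collider section, and the only occurrence that can be in $Z$ is $y_1$, which is then a collider node. If $v \in Y_1 \cup N$ and $x \dra v$ with $x \in X$, then $\rho_v$ followed by $v \dla x$ is $Z$-open: Either $v$ is its first node, or $v$ is a collider node in $Z$. Each case contradicts $X \ci_G Y | Z$, which proves the claim.

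By Equation \ref{eq:undirected},
\begin{equation}\label{eq:cut}
Y_1 \ci_p K \setminus (C \cup N) \,|\, N \cup P_K.
\end{equation}
Fix $x \in X_U$ and let $S=S_K(x)$. By Equation \ref{eq:avoid}, we have $Y_1 \cup (N \setminus S) \subseteq M_K(x)$ and $S \setminus N \subseteq K \setminus (C \cup N)$. So, L and Equation \ref{eq:cut} give, respectively,
\[
Y_1 \ci_p x \,|\, N \cup S \cup (P_K \setminus \{x\}) \quad \text{and} \quad Y_1 \ci_p S \setminus N \,|\, N \cup P_K.
\]
Intersection and decomposition yield $Y_1 \ci_p x \,|\, N \cup (P_K \setminus \{x\})$. Intersection over all $x \in X_U$ yields $Y_1 \ci_p X_U \,|\, N \cup (P_K \setminus X_U)$. Contract this with Equation \ref{eq:cut}. Since $X \cap K$ and $Z_0 \setminus N$ lie in $K \setminus (C \cup N)$, decomposition and weak union give
\[
Y_1 \ci_p X \,|\, T \cup (P_K \setminus U).
\]
On the other hand, Equation \ref{eq:regressors} with $A=W \cap K$ and $Q=U$ gives, by weak union,
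\[
Y_1 \ci_p P_K \setminus U \,|\, T \cup X.
\]
Intersection of the last two statements gives Equation \ref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:original}]
The statements O1--O4 are separations by Lemma \ref{lem:separator}, with $C=K$ for O1 and $C=\{i\}$ for the others. So, the global property implies them. By weak union, O1 implies O5, O4 implies O6, and O2 implies O6 for $j \notin K$. Moreover, O2 gives $i \ci_p P_K \setminus Pa(K) \,|\, (K \setminus \{i\}) \cup Pa(K)$, which with O3 gives O6 for $j \in K$ by contraction and weak union. It remains to derive P from O5 and O6. If $j \notin Mo(K)$, then P is O6. If $j \in Mo(K)$, then $j \notin Fa(K)$ because $G$ is an UCG. So, O5 and composition give L for $j$, and hence P.

For the last claim, let $G$ be an undirected triangle on $a,b,c$ with an arrow $j \dra c$. Each original property only requires $a \ci_p j$ and $b \ci_p j$, whereas $\{a,b\} \ci_G j$. The distribution $p(a,b,c,j)=(1+abj/2)/16$ on $\{-1,1\}^4$ satisfies the first two independences but not the third.
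\end{proof}

\begin{proof}[Proof of Theorem \ref{the:gauss}]
By Theorem \ref{the:markov}, we may replace the global property by B1 and B2. If B1 holds, then the chain rule along a topological order gives $p=\prod_K p(K|Pa(K))$. That is, $V=\beta V+\epsilon$ with $\epsilon \sim \mathcal{N}(0,\Lambda)$, where $\Lambda$ is block diagonal and $\beta_{K,j}=0$ for $j \notin Pa(K)$. Conversely, such a representation implies B1, because the variables in $P_K$ are functions of $\epsilon_{P_K}$, which is independent of $\epsilon_K$. The matrices $\beta$ and $\Lambda$ are determined by the regressions of each $K$ on $Pa(K)$.

Assume this representation. For $j \in K$, B2 says that row $j$ of $\Lambda^{-1}$ vanishes on $M_K(j)$. For $j \in Pa(K)$, write $S$, $D$ and $M$ for $S_K(j)$, $D_K(j)$ and $M_K(j)$. Then, B2 says that $j$ has coefficient zero in the regression of $M$ on $S \cup Pa(K)$, which is Equation \ref{eq:zero}. On the other hand, Equation \ref{eq:sem} asks for $\beta_{K,j}=B_{K,j}+\Lambda_{K,S}\Gamma_{S,j}$ with $B_{K,j}$ supported on $D$. The rows $S$ of this system force $\Gamma_{S,j}=(\Lambda_{S,S})^{-1}\beta_{S,j}$. The rows $D$ then determine $B_{D,j}$, and the rows $M$ are Equation \ref{eq:zero}. Hence, B2 holds if and only if a suitable $\theta$ exists, and this $\theta$ is unique.
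\end{proof}

\begin{proof}[Proof of Theorem \ref{the:faithful}]
Suppose that there is a $Z$-open route from $i$ to $j \neq i$. It suffices to find one $\theta$ with $\Sigma_{i,j|Z} \neq 0$. Indeed, this rational function of $\theta$ then vanishes only on a null set, there are finitely many triples $(i,j,Z)$, and Theorem \ref{the:gauss} covers the separations. We use Lemma \ref{lem:expansion} and the notation of Appendix B, which depend only on Equation \ref{eq:sem} and Lemma \ref{lem:routes}.

\emph{Choice of the lines.} For a component $K$ with $|K| \geq 2$, let $A_K$ be its adjacency matrix, scaled to have spectral radius one. Set $R_{K,K}=rA_K$ if $K$ meets $Z$, and $R_{K,K}=A_K/2$ otherwise, where $0<r<1$. By the Perron-Frobenius theorem, the proper principal submatrices of $A_K$ have spectral radius less than one, and the eigenvalue one of $A_K$ is simple with a positive eigenvector. So, as $r \uparrow 1$, the matrix $L$ has a finite limit, whereas $(1-r)\Lambda_{K,K}$ tends to a matrix with positive entries if $K$ meets $Z$.

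Take a $Z$-open route from $i$ to $j$ with as few arrows as possible, counted with multiplicity, and let $\mu$ be the multiset of its arrows. Let $\mathcal{R}$ be the set of all the $Z$-open routes from $i$ to $j$ with multiset $\mu$. For fixed $r$, Lemma \ref{lem:expansion} expresses $\Sigma_{i,j|Z}$ as a power series in $(B,\Gamma)$ near zero. The coefficient $h(r)$ of the monomial $\mu$ is the sum of the signed weights of the routes in $\mathcal{R}$, with the arrow weights set to one. We show that $h(r) \neq 0$ for $r$ close to one.

\emph{Ties.} A tie at $z \in Z$ is a section that starts and ends at $z$ and is flanked by two dashed arrows into it. It may be a single occurrence. Let $\rho,\rho' \in \mathcal{R}$, and suppose that $\rho$ has a tie at $z$. We claim that all the occurrences of $z$ as a collider node of $\rho'$ lie in one section.

Otherwise, split $\rho'$ as $\rho'_1\rho'_2\rho'_3$ at two such occurrences in different sections, so that $\rho'_2$ contains an arrow. Split $\rho$ as $\rho_1\rho_2\rho_3$, where $\rho_2$ is the tie. In each of $\rho_1\rho'_3$ and $\rho'_1\rho_3$, the junction $z$ is a collider node. Every other occurrence keeps its status, because a section that contains a collider node is never a collider section. So, both routes are $Z$-open. Together they have fewer than $2|\mu|$ arrows, which contradicts the choice of $\mu$ and proves the claim.

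On a $Z$-open route, every dashed arrowhead at $z$ belongs to a collider node. Taking $\rho'=\rho$ thus shows that $\mu$ has exactly two dashed arrows into $z$. For a general $\rho'$, these two arrows must flank one section, which is a tie. Therefore, there is a set $J \subseteq Z$ such that every route in $\mathcal{R}$ has exactly one tie at each node of $J$, and no other ties.

\emph{Signs.} Group the routes in $\mathcal{R}$ by the sequence of arrows that they traverse, including the directions of traversal. There are finitely many groups. Within a group, the end nodes and the flanking arrows of each section are fixed, and the sections can be chosen independently. So, the contribution of a group is a product with one factor per section:
\begin{itemize}
\item A tie at $z$ contributes $-\sigma_z$, where $\sigma_z=1-(R_{Z,N}LR_{N,Z})_{z,z}$. This number is positive, being a diagonal entry of a Schur complement of $\Omega$.
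\item A collider section from $c$ to $c'$ contributes $-(\Lambda-\tilde L)_{c,c'}$. This is $-1$ if its component is a singleton. Otherwise, it is asymptotic to a negative constant times $(1-r)^{-1}$.
\item Any other section contributes $(-1)^d f(r)$, where $d$ is the number of dashed arrowheads at its occurrences in $Z$. Here, $f(r)$ is one or a positive entry of $L$, $LR_{N,Z}$ or $R_{Z,Z}+R_{Z,N}LR_{N,Z}$. It is nondecreasing in $r$ and has a finite positive limit.
\end{itemize}
The sum of the numbers $d$ is the number of dashed arrows of $\mu$ into $Z$ minus $2|J|$, so it is the same in all the groups. The number of collider sections in a singleton component $\{z\} \subseteq Z$ is also the same in all the groups. Indeed, if $\mu$ has $a$ dashed and $b$ solid arrows into $z$, then $z$ occurs $(a+b)/2$ times, and it is a collider node $a-1$ times if $z \in J$ and $a$ times otherwise.

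Consequently, each group contributes
\[
\pm \Big(\prod_{z \in J}\sigma_z\Big)(-1)^k(\kappa+o(1))(1-r)^{-k},
\]
where the leading sign is common to all the groups, $\kappa>0$ depends on the group, and $k$ is its number of collider sections in non-singleton components. After division by $\prod_{z \in J}\sigma_z$, the groups with the largest $k$ dominate as $r \uparrow 1$, and they all have the same sign. Hence, $h(r) \neq 0$ for $r$ close to one.
\end{proof}

The proof of Theorem \ref{the:equivalence} goes through the following condition on $G$ and $H$:
\begin{itemize}
\item[(T)] For all $W \subseteq V$ and distinct $a,b \in W$, there is a trek between $a$ and $b$ in $G_W$ if and only if there is one in $H_W$.
\end{itemize}
The case $|W|=2$ says that $G$ and $H$ have the same adjacencies.

\begin{lemma}\label{lem:treks}
Condition T holds if and only if $G$ and $H$ have the same irreducible treks.
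\end{lemma}

\begin{proof}
We use Lemma \ref{lem:routes}(c) throughout. We first show that a shortest trek $v_0,\ldots,v_m$ between two distinct nodes is irreducible. Suppose that $v_s=v_t$ with $s<t$, or that $v_s - v_t$ with $s+1<t$. The subroute from $v_s$ to $v_t$ ends in the component where it starts, so either it is undirected or it has both backward and forward arrows. In the first case, its section has no dashed arrowhead. In the second case, all the arrows before $v_s$ are backward and all those after $v_t$ are forward. In both cases, the shortcut from $v_s$ to $v_t$ gives a shorter trek. So, the trek is a path and all its chords are arrows.

Consider a chord from $v_s$ into $v_t$. By reversing the trek if necessary, let $s<t$. Since the graph is a CG, the trek has a forward arrow between $v_s$ and $v_t$. So, all the arrows after $v_t$ are forward. The shortcut can then fail to be a trek only if the chord is dashed and is followed by a line $v_t - v_{t+1}$. This proves irreducibility. Applying it to $G_W$ and $H_W$ shows that having the same irreducible treks implies T.

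Conversely, assume T. Let $\pi=v_0,\ldots,v_m$ be an irreducible trek of $G$, with node set $W$. Call a node of $\pi$ plain if it is not the head of a chord. The endpoints are plain. A node that is not plain is not the tail of an arrow of $\pi$. Indeed, if $v_s \dra v_t$ is a chord with $s<t$, then the edge after $v_t$ is a line, and the edge before $v_t$ is not backward because there is a forward arrow between $v_s$ and $v_t$. The case $s>t$ is symmetric.

It follows that a trek in $G_W$ between two plain nodes uses no chord of $\pi$. Otherwise, orient the trek so that it traverses some chord forward, and take the last such chord. Its head is not an endpoint and has a dashed arrowhead, so the trek leaves it by a forward arrow. That arrow must be another chord, which is a contradiction. Thus, such a trek visits all the nodes of $\pi$ between its endpoints. By T, so does every trek in $H_W$ between two plain nodes.

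Let $\pi'$ be a shortest trek from $v_0$ to $v_m$ in $H_W$. It is irreducible in $H$, and it visits every node of $W$ once. For a plain node $a$, the parts of $\pi'$ before and after $a$ are treks, so they contain the nodes of the corresponding parts of $\pi$. Hence, $\pi$ and $\pi'$ have the plain nodes in the same positions, and the same set of nodes between any two consecutive plain nodes $a$ and $b$. Let these nodes be $u_1,\ldots,u_k$ in the order of $\pi$. Having no tails on $\pi$, they form an undirected path in $G$. This path is chordless, since the chords of $\pi$ are arrows. So, $\pi'$ traverses it in the same or in the reverse order. The reverse order with $k \geq 2$ would require chords $a \dra u_k$ and $b \dra u_1$ in $G$. Then, $a$ and $b$ would be parents of the component of $u_1$, and the section $u_1 - \cdots - u_k$ of $\pi$ would have arrowheads at both ends. This is impossible, so $\pi'=\pi$. The result follows by symmetry between $G$ and $H$.
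\end{proof}

\begin{proof}[Proof of Theorem \ref{the:equivalence}]
Statements (i) and (ii) are equivalent because both graphs have faithful distributions by Theorem \ref{the:faithful}.

\emph{(ii) implies (iii).} Adjacent nodes are never separated, so it suffices to construct a separator for non-adjacent nodes $i$ and $j$. Name them so that $j \in Nd(K)$, where $K$ is the component of $i$. Let $D_G$ be the set of nodes in $D_K(j)$ that are reached from $i$ by undirected paths within $\{i\} \cup D_K(j)$. If both namings are possible, then $D_G=\emptyset$ under either. Let
\[
A_G=An(\{i,j\}), \qquad Z_G=A_G \setminus (\{i,j\} \cup D_G).
\]
Then, $Pa(K) \setminus \{j\} \subseteq Z_G \subseteq Nd(K)$. Lemma \ref{lem:separator} applies with $C=\{i\} \cup D_G$, because $j$ is not a father of $C$, and its dashed children in $Ne(C)$ belong to $D_G$. So, $i \ci_G j | Z_G$.

\emph{(iii) implies (ii).} Fix a common separator $Z_{i,j}$ for each non-adjacent pair. Let $\Phi$ map a covariance matrix $\Sigma$ to the symmetric matrix with entries $\Sigma_{i,j}$ if $i$ and $j$ are equal or adjacent, and $\Sigma_{i,j|Z_{i,j}}$ otherwise. At $\Sigma=I$, the difference $\Sigma_{i,j}-\Sigma_{i,j|Z}=\Sigma_{i,Z}(\Sigma_{Z,Z})^{-1}\Sigma_{Z,j}$ vanishes to second order. So, the differential of $\Phi$ at $I$ is the identity, and $\Phi$ is injective near $I$.

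Let $\Sigma_G(\theta)$ be the covariance matrix of $p_\theta$, and let $\psi_G(\theta)$ list its entries for equal or adjacent pairs. To first order at $\theta_0=(0,0,I)$,
\[
\Sigma_G(\theta)=I+B+B^T+\Gamma+\Gamma^T-(\Omega-I).
\]
Each adjacent pair carries exactly one parameter, so $\psi_G$ is a local diffeomorphism at $\theta_0$. The same holds for $\psi_H$. For $\theta \in \Theta_G$ near $\theta_0$, there is thus $\theta' \in \Theta_H$ near $\theta_0$ with $\psi_H(\theta')=\psi_G(\theta)$. By Theorem \ref{the:gauss}, the remaining entries of $\Phi(\Sigma_G(\theta))$ and $\Phi(\Sigma_H(\theta'))$ are zero. Hence, $\Sigma_G(\theta)=\Sigma_H(\theta')$. By Theorem \ref{the:faithful}, we can choose $\theta$ so that this distribution is faithful to $G$. Then, every separation of $H$ holds in $G$. The converse follows by symmetry.

\emph{(iii) implies (iv).} If $Z$ separates $i$ and $j$ in a CG, then $Z \cap W$ separates them in the subgraph induced by any $W \supseteq \{i,j\}$. So, (iii) holds for $G_W$ and $H_W$, and hence so does (ii). This gives T, and Lemma \ref{lem:treks} gives (iv).

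\emph{(iv) implies (iii).} By Lemma \ref{lem:treks}, we may assume T, which passes to induced subgraphs. By induction on $|V|$, and since (iii) implies (ii), we may assume that $G_W$ and $H_W$ have the same separations for every $W \neq V$. Suppose that two non-adjacent nodes $i$ and $j$ have no common separator. In particular, the empty set is not one, so by T both graphs have a trek between $i$ and $j$. Moreover, the induction hypothesis implies the following:
\begin{itemize}
\item[($*$)] If $Z$ separates $i$ and $j$ in one of the graphs, then every $Z$-open route between them in the other graph visits all of $V$.
\end{itemize}
Define $D_G$, $A_G$ and $Z_G$ as above, and likewise $D_H$, $A_H$ and $Z_H$. We reach a contradiction in three steps.

First, $D_G \cap Z_H=\emptyset$. Suppose otherwise, and name $i$ and $j$ as in the definition of $D_G$. Then, $G$ has a $Z_H$-open route $i - \cdots - d \dla j$ within $W=\{i,j\} \cup D_G$, where $d$ is its only node in $Z_H$. By ($*$), $W=V$. However, $G_W$ has no trek from $j$ to $i$, because the second occurrence on any route from $j$ to $i$ is a collider node. This is a contradiction. Likewise, $D_H \cap Z_G=\emptyset$. With $A=A_G \cap A_H$ and $Z=Z_G \cap Z_H$, we conclude that
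\begin{equation}\label{eq:common}
Z_G \cap A=Z=Z_H \cap A.
\end{equation}

Second, as $Z$ is not a common separator, one of the graphs has a $Z$-open route between $i$ and $j$. Among all such routes in either graph, take one whose node set $W$ is minimal. By symmetry, let it be in $H$. Then, $W \subseteq A_H$ by Lemma \ref{lem:routes}(b). If $W \neq V$, then $G_W$ also has such a route. It visits all of $W$ by minimality, so $W \subseteq A$. By Equation \ref{eq:common}, the route in $H$ is then $Z_H$-open, which is impossible. Hence, $A_H=W=V$. It follows that
\[
Z_G \subseteq Z_H=V \setminus (\{i,j\} \cup D_H).
\]
Moreover, $A_G \neq V$, since otherwise $Z_G=Z_H$ by Equation \ref{eq:common}.

Third, name $i$ and $j$ as in the definition of $D_H$. Then, $C=\{i\} \cup D_H$ induces a connected undirected graph in $H$, and every node in $D_H$ is adjacent to $j$. As $Z_H$ is not a common separator, $G$ has a $Z_H$-open route from $i$ to $j$. Let $\sigma$ be a shortest one. By ($*$), it leaves $A_G$. So, it has a subroute $\pi$ from some $a \in A_G$ to some $a' \in A_G$ whose interior is non-empty and outside $A_G$. By the definition of $A_G$, the subroute has tails at $a$ and $a'$. By Lemma \ref{lem:routes}(a), $\pi$ is $Z_H$-open and $a,a' \in C \cup \{j\}$. Moreover, $a \neq j$ and $a' \neq i$, as otherwise a proper part of $\sigma$ would be a $Z_H$-open route from $i$ to $j$.

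By T, there is a trek from $i$ to $a$ in $G_C$, which is a single node if $a=i$. Follow this trek, then $\pi$, and then the edge between $a'$ and $j$ if $a' \neq j$. By Lemma \ref{lem:routes}(a), the result is a $Z_H$-open route in $G$. Each of its nodes is outside $A_G$ or outside $Z_H$, so it avoids $Z_G$. By ($*$), $Z_G=\emptyset$. This contradicts the existence of a trek between $i$ and $j$ in $G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Apply Theorem \ref{the:markov} to $G$ and a Gaussian distribution that is faithful to $H$. For the complexity claim, build a route one edge at a time. Which continuations are allowed depends only on the last edge traversed and on two bits: Whether the current section was entered through a solid arrowhead, and whether it met $Z$ before its current node. So, testing a separation is a reachability problem with $O(|V|^2)$ states.
\end{proof}

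We use the following observation twice. If every node of a component $K$ is a child of $j$, then $M_K(j)=\emptyset$, so the types of the arrows from $j$ to $K$ do not affect P. By Corollary \ref{cor:test}, changing these types preserves the Markov equivalence class.

\begin{proof}[Proof of Theorem \ref{the:count}]
There are at most $n^n$ ordered partitions of $V$ into components. Given one, each pair of nodes has at most three states in a CG, and at most two in a LWF or AMP CG. In an UCG, the edges from a node to a later component of size $k$ have $2^{k+1}-1$ configurations. Two of them are interchangeable by the observation above, and $2^{k+1}-2 \leq (\sqrt6)^k$ for all $k \geq 1$. Each pair within a component has $2 \leq \sqrt6$ states. So, there are at most $n^n c^{n(n-1)/2}$ classes in every case.

For the lower bounds, fix $m=\lfloor n/k \rfloor$ ordered complete components of size $k$, and leave the other nodes isolated. For each node $j$ in one of them and each later component $K$, either draw solid arrows from $j$ to all of $K$, or draw any arrows such that $M_K(j) \neq \emptyset$. Two distinct such CGs with the same adjacencies differ on some chordless path $j,u,v$, which is $j \ra u - v$ in one and $j \dra u - v$ in the other. By Theorem \ref{the:equivalence}, we obtain
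\[
(3^k-2^k+1)^{km(m-1)/2}
\]
different classes. For $k=1$, these are LWF CGs that are equivalent to AMP CGs, which gives $c=2$. For $k=2$, they are UCGs, which gives $c=\sqrt6$. The choice $k=\lfloor \sqrt n \rfloor$ gives $c=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:ident}]
Fix a CG $H$. By Theorem \ref{the:gauss}, $H$ generates $q_\theta$ with equal error variances if and only if finitely many conditional covariances and differences of conditional variances vanish. These are analytic functions on the connected set $\Theta_G$. So, the condition holds either for every $\theta$ or only on a null set. Discard these null sets for the finitely many $H$. Discard also the null set where $p_\theta$, and thus $q_\theta$, is not faithful to $G$.

Suppose that $H$ generates $q_\theta$ with equal error variances for one of the remaining $\theta$. Then, it does so for all the parameter values. Take an edge of $G$ between $u$ and $v$, and parameter values for which only this edge has a non-zero weight. Then, $u$ and $v$ have a correlation $\varrho \neq 0$, and the pair is independent of the other variables. So, $u$ and $v$ are adjacent in $H$. In either graph, the error variance of a node is its variance given the parents of its component. Hence, equality of the error variances of $u$ and $v$ requires $\Sigma_{u,u}/\Sigma_{v,v}$ to be $1$, $1-\varrho^2$ or $(1-\varrho^2)^{-1}$, according to whether the edge is a line, an arrow into $v$ or an arrow into $u$. These values are distinct. So, $H$ contains every edge of $G$, up to the types of the arrows.

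As $G$ itself generates $q_\theta$, a CG $H$ with the fewest edges has no further edges. By faithfulness, every separator in $H$ is a separator in $G$. So, the graphs are Markov equivalent by Theorem \ref{the:equivalence}(iii). Conversely, a Markov equivalent CG generates $q_\theta$ by Theorem \ref{the:gauss}. If it differs from $G$ only in arrow types, then it has the same components and parents, and hence the same error variances.

Finally, let $G$ and $H$ be Markov equivalent UCGs that differ only in arrow types. If $j$ is a parent of some but not all the nodes of a component $K$, then $K$ has a line $u - v$ such that $u$ is a child of $j$ and $v$ is not. The path $j,u,v$ is an irreducible trek if and only if $j \ra u$. So, this arrow has the same type in both UCGs, and hence so do all the arrows from $j$ to $K$. The remaining types do not affect the equivalence class, as observed above.
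\end{proof}

\section*{Appendix B: Conditional Covariance Decomposition}

Covariances can be written as sums over paths in directed graphs \citep{Wright1921}, undirected graphs \citep{JonesWest2005} and UCGs \citep[Theorem 4]{Pena2020}. Here, we give a signed expansion of conditional covariances. It sums over routes, in the manner of the walk-sums of \citet{Malioutov2006} for undirected graphs.

Let $\theta \in \Theta_G$ have $\Omega=I-R$, where $R$ has zero diagonal. Give the edges $j \dra i$, $j \ra i$ and $j - i$ the weights $B_{i,j}$, $\Gamma_{i,j}$ and $R_{i,j}$. The \emph{signed weight} of a route is the product of its edge weights, times $-1$ for each collider node and each collider section. Given $Z \subseteq V$, let $N=V \setminus Z$ and $L=(\Omega_{N,N})^{-1}$. Let $\tilde L$ be $L$ padded with zeros to a $V \times V$ matrix.

\begin{lemma}\label{lem:expansion}
Suppose that the symmetric matrix of absolute edge weights has spectral radius less than one. Then, for $i,j \in N$, the conditional covariance $\Sigma_{i,j|Z}$ of $p_\theta$ is the absolutely convergent sum of the signed weights of the $Z$-open routes from $i$ to $j$.
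\end{lemma}

\begin{proof}
The assumption makes the sum over all routes absolutely convergent, which justifies the rearrangements below. The conditional covariance matrix is the inverse of $(\Sigma^{-1})_{N,N}$, where $\Sigma^{-1}=(I-B-\Lambda\Gamma)^T\Omega(I-B-\Lambda\Gamma)$. For a vector $x$ with $x_Z=0$, put $\eta=(I-B)x$ and $g=\Gamma x$. Then, $\eta_Z=-B_{Z,N}x_N$ and
\[
x^T\Sigma^{-1}x=\eta_N^T\Omega_{N,N}\eta_N-2\eta_N^T(g_N+R_{N,Z}\eta_Z)+\eta_Z^T\Omega_{Z,Z}\eta_Z-2\eta_Z^Tg_Z+g^T\Lambda g.
\]
Completing the square in $\eta_N$ gives
\begin{equation}\label{eq:square}
(\Sigma^{-1})_{N,N}=(I-F)^TL^{-1}(I-F)-C,
\end{equation}
where, with $E=\Gamma_{Z,N}+R_{Z,N}L\Gamma_{N,N}$,
\begin{align*}
F&=B_{N,N}+L\Gamma_{N,N}-LR_{N,Z}B_{Z,N},\\
C&=-(\Gamma_{V,N})^T(\Lambda-\tilde L)\Gamma_{V,N}-(B_{Z,N})^TE-E^TB_{Z,N}\\
&\quad+(B_{Z,N})^T(-I+R_{Z,Z}+R_{Z,N}LR_{N,Z})B_{Z,N}.
\end{align*}

Each of these matrices is a sum of signed weights. The matrix $L=\sum_k (R_{N,N})^k$ sums over the undirected routes that avoid $Z$, and $\Lambda-\tilde L$ sums over those that meet $Z$. The entry $F_{v,u}$ sums over the $Z$-open routes from $u$ to $v$ that consist of a forward arrow and a section. Its three terms correspond to $u \dra v$, to $u \ra c - \cdots - v$, and to $u \dra z - \cdots - v$ with $z \in Z$. The entry $C_{u,v}$ sums over the $Z$-open routes that consist of a forward arrow, a section and a backward arrow. Its first term covers two solid arrows, and the next two terms cover one arrow of each type. The last term covers two dashed arrows, with one collider node or two.

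Now, cut an arbitrary route into pieces, each made of one section and the flanking arrows that point into it. All the cuts are at tails, so by Lemma \ref{lem:routes}(a) the route is $Z$-open if and only if all its pieces are, and the signed weights multiply. The pieces with two arrows are counted by $C$. Each stretch before, between or after them consists of some pieces with one backward arrow, then one piece without arrows, and then some pieces with one forward arrow. These stretches are counted by $Q=(I-F)^{-1}L(I-F^T)^{-1}$, where $F$ is nilpotent. Hence, the sum over all the $Z$-open routes is
\[
\sum_{k \geq 0}Q(CQ)^k=(Q^{-1}-C)^{-1},
\]
which is the inverse of $(\Sigma^{-1})_{N,N}$ by Equation \ref{eq:square}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ali et~al.(2009)]{Ali2009}
R.~A. Ali, T.~S. Richardson, and P.~Spirtes. Markov equivalence for ancestral graphs. \emph{Annals of Statistics}, 37:2808--2837, 2009.

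\bibitem[Andersson et~al.(2001)]{AMP2001}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman. Alternative Markov properties for chain graphs. \emph{Scandinavian Journal of Statistics}, 28:33--85, 2001.

\bibitem[Frydenberg(1990)]{Frydenberg1990}
M.~Frydenberg. The chain graph Markov property. \emph{Scandinavian Journal of Statistics}, 17:333--353, 1990.

\bibitem[Jones and West(2005)]{JonesWest2005}
B.~Jones and M.~West. Covariance decomposition in undirected Gaussian graphical models. \emph{Biometrika}, 92:779--786, 2005.

\bibitem[Lauritzen(1996)]{Lauritzen1996}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Lauritzen and Sadeghi(2018)]{LauritzenSadeghi2018}
S.~L. Lauritzen and K.~Sadeghi. Unifying Markov properties for graphical models. \emph{Annals of Statistics}, 46:2251--2278, 2018.

\bibitem[Levitz et~al.(2001)]{Levitz2001}
M.~Levitz, M.~D. Perlman, and D.~Madigan. Separation and completeness properties for AMP chain graph Markov models. \emph{Annals of Statistics}, 29:1751--1784, 2001.

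\bibitem[Malioutov et~al.(2006)]{Malioutov2006}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \emph{Journal of Machine Learning Research}, 7:2031--2064, 2006.

\bibitem[Meek and Sadeghi(2026)]{MeekSadeghi2026}
C.~Meek and K.~Sadeghi. Characterizing and identifying separable graphical models. arXiv:2607.01057, 2026.

\bibitem[Pe\~na(2011)]{Pena2011}
J.~M. Pe\~na. Faithfulness in chain graphs: The Gaussian case. In \emph{Proceedings of the 14th International Conference on Artificial Intelligence and Statistics}, pages 588--599, 2011.

\bibitem[Pe\~na(2016)]{Pena2016}
J.~M. Pe\~na. Alternative Markov and causal properties for acyclic directed mixed graphs. In \emph{Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}, 2016. Numbering as in arXiv:1511.05835.

\bibitem[Pe\~na(2020)]{Pena2020}
J.~M. Pe\~na. Unifying Gaussian LWF and AMP chain graphs to model interference. \emph{Journal of Causal Inference}, 8(1), 2020. Numbering as in arXiv:1811.04477.

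\bibitem[Peters and B\"uhlmann(2014)]{PetersBuhlmann2014}
J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101:219--228, 2014.

\bibitem[Sonntag and Pe\~na(2015)]{SonntagPena2015}
D.~Sonntag and J.~M. Pe\~na. Chain graph interpretations and their relations revisited. \emph{International Journal of Approximate Reasoning}, 58:39--56, 2015.

\bibitem[Wright(1921)]{Wright1921}
S.~Wright. Correlation and causation. \emph{Journal of Agricultural Research}, 20:557--585, 1921.

\end{thebibliography}

\end{document}
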